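# The Price of Uniform Sampling in Sketch-and-Project for Gaussian Process Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-and-project (SAP) with determinantal block sampling estimates the top $\ell$ spectral components of a Gaussian process (GP) posterior mean at a condition number-free rate $1/t$. Rathore et al. (2025), who proved this, expect it to extend to their practical solver ADASAP, which uses uniform blocks and momentum. We show that it does not, and we determine what holds instead.

Suppose that the $n$ observations follow the GP prior, the kernel eigenvalues decay as $i^{-\beta}$ with $\beta>1$, the noise variance is at most the $\ell$-th eigenvalue, and the blocksize is $b\le n/100$. For small $\epsilon\gtrsim(\log n)/\ell$, the worst-case number of passes that tail-averaged SAP with uniform blocks needs to reach relative mean-square error $\epsilon$ is, up to logarithms,
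$$\kappa=\frac1\epsilon\min\Big\{\ell,\frac{n}{b\epsilon}\Big\}^{\beta-1}.$$
When $b\epsilon\ell\gtrsim n\log n$, this corresponds to an error of $\Theta((n/b)\,t^{-1/\beta})$. No block distribution chosen independently of the matrix does better. Both bounds follow from theorems for arbitrary spectra, and the upper bound needs no incoherence assumption.

With its default momentum, ADASAP needs $\tilde\Omega(\sqrt\kappa)$ passes, and a time-reversed accelerated method on a fixed partition attains this bound. Finally, when the noise variance is small, ADASAP with its default hyperparameters diverges exponentially in mean square on an RBF dataset with one duplicated outlier.

## 1 Introduction

Computing a GP posterior mean from $n$ observations means solving a dense and usually ill-conditioned system $(K+\lambda I)w=y$. At large scale, block coordinate solvers are attractive because each iteration reads only $b$ rows of $K$.

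Rathore et al. (2025) explain the fast initial progress of such solvers by measuring error along the top $\ell$ spectral basis functions. For tail-averaged SAP with blocks of size $b$ drawn from a determinantal point process (DPP), their main theorem gives
$$\mathbb E\|\mathrm{proj}_\ell(\hat m_t-m_n)\|_{\mathcal H}^2\le\frac{8\phi(b/2,\ell)}{t}\,\|y\|^2_{(K+\lambda I)^{-1}}, \tag{1}$$
where $\phi$ is a smoothed condition number. Under polynomial spectral decay, this gives relative error $\epsilon$ after $\tilde O(1/\epsilon)$ passes through $K$.

The solver that they run, ADASAP, samples blocks uniformly, solves each block approximately, and adds Nesterov momentum. They expect (1) to survive these changes and leave the question open. Existing analyses of uniform blocks do not settle it, since they depend on the smallest eigenvalue, on incoherence, or on a transform of the whole matrix (Appendix A).

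We answer the question with four results.

1. **A guarantee for every kernel matrix.** Under the GP prior, tail-averaged SAP with uniform blocks converges on all but $4d$ of the top $\ell$ directions at a rate set by a *windowed* condition number, for every $d$ (Theorem 1).
2. **A lower bound for every spectrum.** The same quantity, with $\ell/2$ in place of $\ell$, limits every block distribution that is fixed before $K$, provided $b\le n/100$ and $bd/n$ is at least logarithmic (Theorem 2). In the setting of the abstract, the two theorems give the complexity $\kappa$ (Corollary 3). For large $\ell$, the slowdown also occurs with a constant diagonal (Theorem 4).
3. **The value of acceleration.** In the same setting, momentum of the size used in ADASAP can reduce $\kappa$ to $\sqrt\kappa$ and no further, up to logarithms (Theorem 5).
4. **Divergence of ADASAP.** If $K$ has low numerical rank, $b\le n/100$ and $\lambda\le b/(100n)$, one isolated duplicated input makes the default algorithm diverge in mean square (Theorem 6).

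All proofs are in Appendix B.

## 2 GP Regression and Block Methods

Let $K=k(X,X)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_i$. In case of ties, the choice of eigenvectors is part of the instance. Put $A=K+\lambda I$ and $a_i=\lambda_i+\lambda$, and assume $a_n>0$ and $\lambda_\ell>0$.

The posterior mean is $m_n=k(\cdot,X)w_\star$ with $w_\star=A^{-1}y$. A solver that returns $\hat w$ gives the estimate $\hat m=k(\cdot,X)\hat w$. The spectral basis functions $u^{(i)}=\lambda_i^{-1/2}k(\cdot,X)v_i$ are orthonormal in the reproducing kernel Hilbert space $\mathcal H$. Let $\mathcal H_\ell$ be the span of the first $\ell$ of them, and let $\mathrm{proj}_\ell$ project onto it.

Except in Theorem 6, the observations follow the prior, $y\sim\mathcal N(0,A)$. We use the relative errors
$$\mathrm{err}(u)=\frac{\mathbb E\langle u,\hat m-m_n\rangle_{\mathcal H}^2}{\mathbb E\langle u,m_n\rangle_{\mathcal H}^2}\quad(0\ne u\in\mathcal H_\ell),\qquad \mathcal E_\ell=\frac{\mathbb E\|\mathrm{proj}_\ell(\hat m-m_n)\|_{\mathcal H}^2}{\mathbb E\|\mathrm{proj}_\ell(m_n)\|_{\mathcal H}^2}.$$
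Throughout, $p=b/n<1$, so that $t$ iterations make $pt$ *passes* through $K$.

### 2.1 Block methods and their gain

For a block $B\subset[n]$, let $G_B=I_B^TA_{BB}^{-1}I_B$. SAP starts at $w_0=0$ and sets
$$w_{s+1}=w_s-G_{B_s}(Aw_s-y)$$
with i.i.d. blocks $B_s$. For even $t$, its tail average is $\frac2t\sum_{s=t/2}^{t-1}w_s$. Our lower bounds cover a larger class.

**Definition 1 (Block method).** Let $\mathcal D$ be a distribution on subsets of size $b$. A *block method* draws i.i.d. pairs $(B_s,H_s)$, independent of $y$, with $B_s\sim\mathcal D$ and $0\preceq H_s\preceq G_{B_s}$. It computes
$$z_s=-\sum_{j<s}c_{sj}D_j,\qquad D_s=H_s(Az_s-y),$$
and returns $\hat w=z_t$. The scalars $c_{sj}$ are deterministic, but may depend on $K$. The *gain* of the method is $L=\max\{1,\max_{s\le t}\sum_j|c_{sj}|\}$.

SAP has gain at most $t$, with or without averaging. The matrices $H_s$ allow approximate block solves, and the coefficients allow momentum.

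## 3 Uniform Sketch-and-Project for GP Inference

### 3.1 Convergence along most of the top-$\ell$ subspace

The smoothed condition number in (1) is $\phi(b,\ell)=\frac1b\sum_{i>b}a_i/a_\ell$. It discounts the $b$ largest eigenvalues. We show that uniform blocks discount about $bd/n$ of them, if we give up $O(d)$ directions.

**Definition 2 (Windowed condition number).** For integers $q\ge0$ and $d\ge1$, and with $a_i=0$ for $i>n$, let
$$\psi(q,d,\ell)=\frac{n}{bd}\sum_{i=q+1}^{q+d}\frac{a_i}{a_\ell},\qquad \psi_d(\ell)=\psi(\lfloor pd\rfloor,d,\ell).$$

The widest window recovers the smoothed condition number: $\psi_n(\ell)=\phi(b,\ell)$.

**Theorem 1.** *Let $K$ be any kernel matrix. Suppose that $\Pr(i\in B)=p$ for all $i$, as holds for uniform blocks. For every $d\in[n]$, there is a subspace of $\mathcal H_\ell$ of codimension at most $4d$ on which tail-averaged SAP satisfies, for all even $t$,*
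$$\mathrm{err}(u)\le\frac{16\,\psi_d(\ell)}{t}.$$

The exceptional directions cannot be avoided.

**Theorem 2.** *Fix any eigenvalues $\lambda_1,\dots,\lambda_n$, noise variance $\lambda$, block distribution $\mathcal D$, and $L\ge1$. Let $d\le\ell$ and $q$ be integers such that*
$$\max\{\lfloor pd\rfloor,\ 20+3\ln L\}\le q\le\frac d{100},\qquad L\le\frac{\psi(q,d,\lceil\ell/2\rceil)}{800}.$$
*Then there are a matrix $K$ with exactly these eigenvalues and a subspace of $\mathcal H_\ell$ of dimension at least $d/200$ on which every block method with distribution $\mathcal D$ and gain at most $L$ has $\mathrm{err}(u)\ge1/2$.*

To compare the two theorems, suppose $p\le1/100$ and $\lfloor pd\rfloor\ge20+3\ln t$, so that we may take $q=\lfloor pd\rfloor$. On every matrix, $O(\psi_d(\ell))$ iterations of SAP resolve all but $4d$ directions. On some matrix with the same spectrum, $t\le\psi_d(\lceil\ell/2\rceil)/800$ iterations leave $d/200$ directions unresolved. The two iteration counts differ by a constant times $a_{\lceil\ell/2\rceil}/a_\ell$.

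### 3.2 Polynomial spectral decay

From here on, $c$ and $C$ denote sufficiently small and sufficiently large constants. They depend only on $\beta$ and on the constants in $\lambda_i=\Theta(i^{-\beta})$.

**Corollary 3.** *Suppose that $\lambda_i=\Theta(i^{-\beta})$ with $\beta>1$, $\lambda\le\lambda_\ell$, $b\le n/100$, and $C(\log n)/\ell\le\epsilon\le c$. Let $\kappa=\epsilon^{-1}\min\{\ell,n/(b\epsilon)\}^{\beta-1}$.*

*(a) On every such $K$, tail-averaged SAP with uniform blocks reaches $\mathcal E_\ell\le\epsilon$ in $\tilde O(\kappa)$ passes.*

*(b) For every such spectrum and every $\mathcal D$, there is a $K$ on which any block method with $\mathcal E_\ell\le\epsilon$ has gain $L$ satisfying $pL=\tilde\Omega(\kappa)$. In particular, SAP needs $\tilde\Omega(\kappa)$ passes.*

*If $b\epsilon\ell\ge Cn\log n$, both bounds hold without logarithmic factors.*

Thus the worst-case error after $t$ iterations is
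$$\mathcal E_\ell=\Theta\Big(\frac nb\,t^{-1/\beta}\Big),$$
as long as this value lies between $Cn(\log n)/(b\ell)$ and $c$. Faster spectral decay gives a *worse* exponent.

**Remark.** Take $\lambda=0$ and $b=\ell=n/100$. Then $\phi(b/2,\ell)=O(1)$ and $\mathbb E\|y\|^2_{A^{-1}}=100\ell$, so (1) would give $\mathcal E_\ell=O(1/t)$. Hence (1) fails for uniform blocks, even with any constant in place of 8. With smaller blocks the loss is polynomial in $n$: for $b=4\ell\asymp\sqrt n$ and fixed $\epsilon$, uniform SAP needs $\tilde\Theta(n^{(\beta-1)/2})$ passes, while DPP sampling needs $\tilde O(1)$.

Stationary kernels have a constant diagonal, so it is natural to ask whether this removes the slowdown. It does so only when $\ell^\beta=O(n)$.

**Theorem 4.** *Let $\beta>1$, $\ell\le n/2$, $(C\log n)^\beta\le b\le n/100$, and $C(\log n)/\ell\le\epsilon\le c$.*

*(a) For every $\mathcal D$ and every $\lambda\le\ell^{-\beta}$, there is a $K$ with constant diagonal, $\lambda_i=\Theta(i^{-\beta})$ and $\lambda\le\lambda_\ell$, on which any block method with $\mathcal E_\ell\le\epsilon$ has*
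$$pL\ge c\min\Big\{\frac1\epsilon\Big(\frac n{b\epsilon}\Big)^{\beta-1},\ \frac{\ell^\beta}{n}\Big\}.$$

*(b) On every $K$ with constant diagonal, $\lambda_i=\Theta(i^{-\beta})$ and $\lambda\le\lambda_\ell$, tail-averaged SAP with uniform blocks reaches $\mathcal E_\ell\le\epsilon$ in $O((1+\ell^\beta/n)/\epsilon)$ passes.*

## 4 ADASAP: What Acceleration Can and Cannot Do

ADASAP draws a uniform block $B$ and a rank-$r$ Gaussian Nyström approximation $\hat K_{BB}$ of $K_{BB}$. It sets
$$\rho=\lambda+\lambda_r(\hat K_{BB}),\qquad P=\hat K_{BB}+\rho I,\qquad \eta=1/\lambda_{\max}(P^{-1/2}A_{BB}P^{-1/2}),$$
and uses $H_t=\eta I_B^TP^{-1}I_B$, which satisfies $H_t\preceq G_B$. The implementation estimates $\eta$ by power iteration, and we analyze the exact value.

Given $0<\mu\le\nu$, put $\tau=\sqrt{\mu/\nu}$, $\gamma=1/\sqrt{\mu\nu}$ and $\alpha=1/(1+\gamma\nu)$. Starting from zero, the updates are
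$$\begin{aligned}D_t&=H_t(AW_t-y),& W_{t+1}&=Z_t-D_t,\\ V_{t+1}&=(1-\tau)V_t+\tau Z_t-\gamma D_t,\quad& Z_{t+1}&=\alpha V_t+(1-\alpha)W_{t+1}.\end{aligned}\tag{2}$$
The defaults are $\mu=\lambda$ and $\nu=n/b$. Other versions of this scheme evaluate $D_t$ at $Z_t$, or use $V_{t+1}$ in the last update. Our results hold for all four combinations.

### 4.1 Acceleration gives a square root

Algorithm 1 below is accelerated block coordinate descent run backwards in time. Like SAP, it reads $b$ rows and solves one block per iteration.

> **Algorithm 1: Reversed accelerated SAP**
>
> **Require:** a partition of $[n]$ into blocks of size $b$, and an iteration count $t$.
>
> Let $\theta_0=p$, and define $\theta_{s+1}>0$ by $\theta_{s+1}^2=(1-\theta_{s+1})\theta_s^2$.
>
> Let $\gamma_s=p/\theta_s$ and $g_s=(\gamma_s-1)/\theta_s^2$. Set $w=w'=0$.
>
> **For** $s=t-1,\dots,0$:
> 1. Draw $B_s$ uniformly from the partition.
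> 2. $R_s\gets G_{B_s}\big[(\gamma_s-g_s\theta_{t-1}^2)\,y-A(\gamma_sw-g_sw')\big]$.
> 3. $w\gets w+R_s$ and $w'\gets w'+\theta_s^2R_s$.
>
> **Return** $w$.

**Theorem 5.** *Algorithm 1, and ADASAP with any rank $r$ and any $\nu\ge n/b$, are block methods with gain at most $t+pt^2$. Under the assumptions of Corollary 3:*

*(a) For every $\mathcal D$, there is a $K$ on which every block method with gain at most $t+pt^2$ needs $\tilde\Omega(\sqrt\kappa)$ passes to reach $\mathcal E_\ell\le\epsilon$.*

*(b) If $b$ divides $n$, then Algorithm 1 reaches $\mathcal E_\ell\le\epsilon$ in $\tilde O(\sqrt\kappa)$ passes, on every such $K$ and for every partition.*

### 4.2 One duplicated outlier makes ADASAP diverge

ADASAP itself admits no convergence guarantee for all kernel matrices.

**Theorem 6.** *Let $3\le r\le b\le n/100$ and $0<\lambda\le b/(100n)$. Fix $y$, and suppose that:*

1. *$x_1=x_2$ and $y_1\ne y_2$;*
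2. *this input is isolated, meaning that $A_{11}-A_{1R}A_{RR}^{-1}A_{R1}\ge1/2$ for $R=\{3,\dots,n\}$;*
3. *$K$ has low numerical rank, meaning that $\sum_{i>\lfloor(r-1)/2\rfloor}\lambda_i\le\lambda/100$.*

*Then for ADASAP with $\mu=\lambda$ and $\nu=n/b$, with or without tail averaging, $\mathbb E\|\hat m_t-m_n\|_{\mathcal H}^2$ grows exponentially in $t$.*

**Example.** Take $k(x,x')=e^{-(x-x')^2/2}$, any $n-2$ inputs in $[0,1]$, and two different observations at $x=20$. Use $b=n/100$ and $r=100$, as in the benchmarks of Rathore et al. (2025). Projecting onto the first 48 Taylor features and the feature vector of the outlier shows that $\sum_{i>49}\lambda_i\le n/48!$. Also, $A_{1R}A_{RR}^{-1}A_{R1}\le ne^{-361}/\lambda$. So the theorem applies whenever $10^4\le n\le10^9$ and $10^{-12}\le\lambda\le10^{-4}$.

### 4.3 Scope of the results

These results do not contradict the reported performance of ADASAP. The instability in Theorem 6 is driven by blocks that contain both copies of the outlier. Such a block occurs about once in $n/b$ passes, which is longer than the published regression runs.

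The matrices in Theorems 2 and 4 are worst-case Gram matrices, and we do not claim that they arise from a standard kernel on i.i.d. inputs. The lower bounds also do not cover sampling that adapts to the eigenvectors of $K$, or coefficients that depend on $y$, as in conjugate gradient.

## 5 Conclusion

Under the GP prior, uniform sampling keeps a guarantee along most of the top-$\ell$ subspace of every kernel matrix, but the windowed condition number replaces the smoothed one. In the setting of Corollary 3, the cost rises from $1/\epsilon$ to $\kappa$ passes, or to $\sqrt\kappa$ with suitable acceleration. An extension of (1) to ADASAP therefore needs assumptions beyond the spectrum. It remains open whether Theorem 1 holds for the last iterate.

## Appendix A: Related Work

### A.1 Convergence along the top subspace

Lin et al. (2023) analyze SGD along spectral basis functions. Rathore et al. (2025) prove (1) by applying the DPP projection formula of Dereziński and Yang (2024) to the SAP framework of Gower and Richtárik (2015). Their proof uses the fact that the expected projection commutes with $K$, which fails for uniform blocks.

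Recent last-iterate bounds (Dereziński and Dong, 2026) are condition-free in a norm weighted by the expected projection. They do not say which eigendirections of $K$ that norm controls. Lemmas 7 and 11 address this question.

### A.2 Uniform sampling and acceleration

The rates of Qu et al. (2016) for uniform blocks depend on $\lambda_{\min}(A)$. Rates that exploit spectral decay have used a randomized Hadamard transform (Dereziński and Yang, 2024; Dereziński et al., 2025), ridge leverage scores (Rathore et al., 2024), or an adaptive low-rank approximation (Lok and Rebrova, 2025). Theorem 1 uses none of these. It is related in spirit to the observation of Cohen et al. (2015) that a uniform sample represents all but a few rows of a matrix.

The closest lower bound is due to Tu et al. (2017). They show that one large rank-one component can make fixed partitions arbitrarily slow, although uniform blocks solve their example quickly. Our construction puts a component of higher rank on a small hidden set, which defeats uniform blocks too and accommodates any spectrum.

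Tu et al. also show that the value of $\nu$ required by the theory of acceleration is at least $n/b$, and they observe that it is often close to $n/b$. Rathore et al. (2024, 2025) use $n/b$ as a default. Theorem 6 shows that this choice can cause divergence, even under the conditions $\mu\le\nu$ and $\mu\nu\le1$ recommended by Rathore et al. (2024).

## Appendix B: Proofs of the Main Results

### B.1 Overview of the analysis

Let $\Pi_B=A^{1/2}G_BA^{1/2}$, which is an orthogonal projection. Write $\bar G=\mathbb E G_B$ and $\bar\Pi=\mathbb E\Pi_B$, and put
$$\Delta=A^{1/2}(\hat w-w_\star),\qquad \Sigma=\mathbb E\Delta\Delta^T,\qquad U=[v_1,\dots,v_\ell].$$
At $\hat w=0$, the error is $\Delta_0=-A^{-1/2}y\sim\mathcal N(0,I)$.

Identify $u=\sum_{i\le\ell}c_iu^{(i)}$ with $x=\sum_{i\le\ell}c_i\sqrt{\lambda_i/a_i}\,v_i$. This is a linear bijection from $\mathcal H_\ell$ to $\mathrm{range}(U)$, and $\langle u,\hat m-m_n\rangle_{\mathcal H}=x^T\Delta$. Therefore
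$$\mathrm{err}(u)=\frac{x^T\Sigma x}{\|x\|^2},\qquad\text{and if }\lambda\le\lambda_\ell,\quad \frac{\mathrm{tr}(U^T\Sigma U)}{2\ell}\le\mathcal E_\ell\le\frac{2\,\mathrm{tr}(U^T\Sigma U)}{\ell}.\tag{3}$$

For the upper bounds, each of the $q$ largest eigenvalues of $A$ spoils at most one direction per block, and hence $O(1/p)$ directions after averaging over blocks. For the lower bounds, we place these eigenvalues on a set of at most $q/(30p)$ coordinates. A block then sees too few of those coordinates to cancel them, so it learns little about the weaker directions supported on the same set.

### B.2 Upper bounds

**Lemma 7.** *Suppose that $\Pr(i\in B)=p$ for all $i$. For each $d\in[n]$, we have $x^T\bar\Pi^{-1}x\le4\psi_d(\ell)\|x\|^2$ on a subspace of $\mathrm{range}(U)$ of codimension at most $4d$. Moreover, $U^T\bar\Pi^{-1}U\preceq\psi_1(\ell)I$.*

*Proof.* We have $\bar G\succeq(p/a_1)I$ and $\psi_1(\ell)=a_1/(pa_\ell)$. This proves invertibility and the last claim.

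Let $q=\lfloor pd\rfloor$ and $\sigma=\frac1d\sum_{i=q+1}^{q+d}a_i=pa_\ell\psi_d(\ell)$. Let $A_1$ and $A_2$ be the parts of the eigendecomposition of $A$ with indices $i\le q$ and $q<i\le q+d$. All later eigenvalues are at most $\sigma$, so
$$A\preceq A_1+A_2+\sigma I,\qquad \mathrm{rank}\,A_1=q,\qquad \mathrm{tr}\,A_2=d\sigma.$$

Let $P_B$ be the spectral projection of $A_{BB}$ onto its eigenvalues above $2\sigma$, padded with zeros. By the min-max principle, $\mathrm{rank}\,P_B\le q+\mathrm{tr}((A_2)_{BB})/\sigma$. Taking expectations gives $\mathrm{tr}\,\mathbb EP_B\le q+pd\le2pd$. So $\mathbb EP_B$ has at most $4d$ eigenvalues above $p/2$.

Since $G_B\succeq(I_B^TI_B-P_B)/(2\sigma)$, we get
$$\bar G\succeq\frac{pI-\mathbb EP_B}{2\sigma}.$$
Thus $\bar G$ has at most $4d$ eigenvalues below $p/(4\sigma)$. If $x\in\mathrm{range}(U)$ and $A^{-1/2}x$ is orthogonal to the corresponding eigenvectors, then
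$$x^T\bar\Pi^{-1}x\le\frac{4\sigma}p\|A^{-1/2}x\|^2\le4\psi_d(\ell)\|x\|^2.\qquad\square$$

The next lemma compares SAP with a stationary process, as is common in analyses of tail averaging (Jain et al., 2018). It does not require $\bar\Pi$ to commute with $K$.

**Lemma 8.** *If $\bar\Pi\succ0$, tail-averaged SAP satisfies $\Sigma\preceq I$ and $\Sigma\preceq\frac4t\bar\Pi^{-1}$.*

*Proof.* The errors obey $\Delta_{s+1}=(I-\Pi_{B_s})\Delta_s$, so $\mathbb E\Delta_s\Delta_s^T\preceq I$ by induction. Write $\Delta_{s+1}=F\Delta_s+\xi_s$, where $F=I-\bar\Pi$ and $\xi_s=(\bar\Pi-\Pi_{B_s})\Delta_s$. The vectors $\Delta_0,\xi_0,\xi_1,\dots$ are centered and uncorrelated, and
$$\mathbb E\xi_s\xi_s^T\preceq\bar\Pi-\bar\Pi^2\preceq I-F^2.$$

The tail average is a fixed linear function of these vectors. Its covariance therefore only increases if we raise each noise covariance to $I-F^2$. The resulting process is stationary, with $\mathbb E\Delta_s\Delta_{s'}^T=F^{|s-s'|}$. Hence
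$$\Sigma\preceq\frac4{t^2}\sum_{s,s'=t/2}^{t-1}F^{|s-s'|}.$$
The right side is at most $I$, and it is also at most $\frac2t(I+F)(I-F)^{-1}\preceq\frac4t\bar\Pi^{-1}$. $\square$

**Proof of Theorem 1.** Combine Lemmas 7 and 8 with (3). $\square$

Algorithm 1 is the transpose of the accelerated scheme of Fercoq and Richtárik (2015), whose estimate we reprove below. Transposing a method to change its error criterion is the idea behind the H-duality of Kim et al. (2023).

**Lemma 9.** *Algorithm 1 is a block method with gain at most $t+pt^2$. It satisfies $\Sigma\preceq I$ and*
$$\Sigma\preceq\frac4{pt^2}\bar\Pi^{-1}+\frac4{(pt)^2}I.$$

*Proof.* The recursion for $\theta_s$ gives $\frac12\le\theta_{s+1}^{-1}-\theta_s^{-1}\le1$, so $1+ps/2\le\gamma_s\le1+ps$. Let $M$ be the block diagonal part of $A$ for the partition, so that $\bar G=pM^{-1}$.

*The forward scheme.* Fix $x\in\mathbb R^n$ and let $f(w)=\frac12\|A^{1/2}w-x\|^2$. Starting from $W_0=V_0=0$, define
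$$Z_s=(1-\theta_s)W_s+\theta_sV_s,\quad D_s=G_{B_s}\nabla f(Z_s),\quad W_{s+1}=Z_s-D_s,\quad V_{s+1}=V_s-\gamma_sD_s.$$
We have $f(W_{s+1})=f(Z_s)-\frac12\|D_s\|_M^2$ and $\mathbb E_s[MD_s]=p\nabla f(Z_s)$, where $\mathbb E_s$ conditions on the past. So for every $w$,
$$\begin{aligned}\mathbb E_s\Big[f(W_{s+1})+\frac{\|V_{s+1}-w\|_M^2-\|V_s-w\|_M^2}{2\gamma_s^2}\Big]&=f(Z_s)+\theta_s\nabla f(Z_s)^T(w-V_s)\\&\le(1-\theta_s)f(W_s)+\theta_sf(w),\end{aligned}$$
by convexity. Since $\gamma_{s+1}^2(1-\theta_{s+1})=\gamma_s^2$, this telescopes to
$$\gamma_{t-1}^2\,\mathbb E[f(W_t)-f(w)]\le(1-p)(f(0)-f(w))+\tfrac12\|w\|_M^2.$$
Take $w=0$ and then $w=A^{-1/2}x$, and use $\gamma_{t-1}\ge pt/2$. This gives
$$2\,\mathbb Ef(W_t)\le\min\Big\{\|x\|^2,\ \frac{4(\|x\|^2+p\,x^T\bar\Pi^{-1}x)}{(pt)^2}\Big\}.\tag{4}$$

*Transposition.* For $s<j<t$, the coefficient of $-D_s$ in $Z_j$ is
$$c_{js}=\gamma_s-(\gamma_s-1)\prod_{i=s+1}^j(1-\theta_i)=\gamma_s-g_s\theta_j^2.$$
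Its coefficient in $W_t$ is $c_{ts}=\gamma_s-g_s\theta_{t-1}^2$. Note that $1\le c_{js}\le c_{ts}\le\gamma_s$. Expanding the recursion gives $W_t=TA^{1/2}x$, where
$$T=\sum_{i\ge1}\ \sum_{s_1<\dots<s_i<t}(-1)^{i-1}c_{ts_i}c_{s_is_{i-1}}\cdots c_{s_2s_1}\,G_{B_{s_i}}A\cdots AG_{B_{s_1}}.$$
Algorithm 1 computes $R_s=G_{B_s}(c_{ts}y-A\sum_{s<j<t}c_{js}R_j)$. Expanding this recursion shows that its output is $\sum_sR_s=T^Ty$. Because $A^{-1/2}y\sim\mathcal N(0,I)$ is independent of $T$,
$$x^T\Sigma x=\mathbb E\|(A^{1/2}TA^{1/2}-I)x\|^2=2\,\mathbb Ef(W_t).$$
Both bounds on $\Sigma$ now follow from (4).

*The gain.* Put $D_s'=-R_s/c_{ts}$. Then $D'_s=G_{B_s}(Az'_s-y)$, where $z_s'=-\sum_{s<j<t}(c_{js}c_{tj}/c_{ts})D_j'$, and the output is $-\sum_sc_{ts}D_s'$. After reversing the time index, this is a block method with gain at most $\sum_sc_{ts}\le\sum_s\gamma_s\le t+pt^2$. $\square$

### B.3 Lower bounds

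We first use the standard fact that the mean iterate is a polynomial in the mean update matrix (see, e.g., Arjevani et al., 2016).

**Lemma 10.** *If $x^T\bar\Pi x\le\|x\|^2/(32L)$, then every block method with gain at most $L$ has $x^T\Sigma x\ge\|x\|^2/2$.*

*Proof.* Let $Q=A^{1/2}(\mathbb EH_s)A^{1/2}$, so that $0\preceq Q\preceq\bar\Pi$. By independence, $\mathbb E[A^{1/2}(z_s-w_\star)\mid y]=P_s(Q)\Delta_0$, where
$$P_s(\xi)=1-\xi\sum_{j<s}c_{sj}P_j(\xi).$$
For $0\le\xi\le1/(8L)$, induction gives $|1-P_s(\xi)|\le\frac18\cdot\frac87=\frac17$. By Markov's inequality, at least $3/4$ of $\|x\|^2$ lies in eigenspaces of $Q$ with eigenvalue at most $1/(8L)$. Jensen's inequality then gives
$$x^T\Sigma x\ge\|P_t(Q)x\|^2\ge\tfrac34\big(\tfrac67\big)^2\|x\|^2\ge\tfrac12\|x\|^2.\qquad\square$$

The next lemma constructs such directions. On a randomly rotated set of coordinates, a block acts as a small Gaussian sketch. Dereziński and Rebrova (2024) analyze such sketches sharply, but a simple one-sided bound is enough here.

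**Lemma 11.** *Let $J\subset[n]$ be a uniformly random set of size $N$, and let $O$ be an independent Haar orthogonal $N\times N$ matrix. Let $A\succ0$ be block diagonal with respect to $J$ and its complement, with $A_{JJ}=O\,\mathrm{diag}(\omega_1,\dots,\omega_N)\,O^T$. Let $o_j$ be column $j$ of $O$, padded with zeros. Suppose that $q\ge20$ is an integer, $pN\le q/30$, and $\sum_{i\ne j}\min\{1,\omega_i/\sigma\}\ge q$ for some $\sigma>0$. Then for every fixed $\mathcal D$,*
$$\mathbb E_{J,O}\big[o_j^T\bar\Pi o_j\big]\le\frac{2pN\omega_j}{q\sigma}+e^{-q/3}.$$

*Proof.* It suffices to prove the bound for a fixed block $B$. The size $s=|B\cap J|$ is hypergeometric with mean $pN$. With $s_0=\lceil q/3\rceil$,
$$\Pr(s\ge s_0)\le\frac{(pN)^{s_0}}{s_0!}\le(e/10)^{s_0}\le e^{-q/3}.$$
On this event we use $o_j^T\Pi_Bo_j\le1$. If $s=0$, the quantity vanishes.

Now condition on $J$ with $1\le s<q/3$. The quantity $o_j^T\Pi_Bo_j$ is the $j$-th diagonal entry of the projection onto the row space of $O_{B\cap J,:}\,\mathrm{diag}(\omega)^{1/2}$. The rows of $O_{B\cap J,:}$ span a uniformly random $s$-dimensional subspace. We may therefore replace this matrix by an $s\times N$ standard Gaussian matrix with columns $g_i$. The quantity becomes
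$$\omega_j\,g_j^T\Big(\sum_i\omega_ig_ig_i^T\Big)^{-1}g_j\le\omega_j\,g_j^TM^{-1}g_j,\qquad M=\sum_{i\ne j}\omega_ig_ig_i^T.$$
The right side has expectation $\omega_j\,\mathbb E\,\mathrm{tr}M^{-1}$.

Choose weights $0\le\pi_i\le\min\{1,\omega_i/\sigma\}$, for $i\ne j$, that sum to $q$. Then $M\succeq\sigma\sum_i\pi_ig_ig_i^T$, and $\pi$ is a convex combination of indicators of $q$-element sets. Convexity of the trace of the inverse, together with the mean of an inverse Wishart matrix, gives
$$\mathbb E\,\mathrm{tr}M^{-1}\le\frac{s}{\sigma(q-s-1)}\le\frac{2s}{q\sigma}.$$
Averaging over $s$ completes the proof. $\square$

**Proof of Theorem 2.** Let $h=\lceil d/100\rceil$, $N=q+2h$ and $\psi=\psi(q,d,\lceil\ell/2\rceil)$. The hypotheses give $d\ge2000$ and $p<(q+1)/d$. Hence
$$N\le3h,\qquad N\le0.031d,\qquad pN\le0.031(q+1)\le q/30.$$

Apply the construction of Lemma 11. On $J$, place the eigenvalues $a_1,\dots,a_{q+h}$ and the $h$ *target* eigenvalues $a_{\ell-h+1},\dots,a_\ell$. These index sets are disjoint, and each target eigenvalue is at most $a_{\lceil\ell/2\rceil}$. Put the remaining eigenvalues on the diagonal outside $J$, and set $K=A-\lambda I$.

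Let $\sigma=\frac1q\sum_{i=q+1}^{q+h}a_i$. We claim that $\sum_{i\le q+h}\min\{1,a_i/\sigma\}\ge q$. If $a_q\ge\sigma$, the first $q$ terms sum to $q$. Otherwise, the next $h$ terms sum to $q$.

Since the $a_i$ are nonincreasing and $h\le d$, we also have $q\sigma\ge hp\,a_{\lceil\ell/2\rceil}\psi$. So each target eigenvector satisfies
$$\mathbb E\big[o_j^T\bar\Pi o_j\big]\le\frac6\psi+e^{-q/3}\le\frac{6}{800L}+\frac{e^{-20/3}}L\le\frac1{64L}.$$

Fix $J$ and $O$ for which the average over the $h$ targets obeys this bound. The compression of $\bar\Pi$ to their span then has at least $h/2\ge d/200$ eigenvalues that are at most $1/(32L)$. Apply Lemma 10 and (3) to the span of the corresponding eigenvectors. $\square$

### B.4 Polynomial decay

Here $\lesssim$ hides constants that depend only on the decay profile.

**Proof of Corollary 3 and Theorem 5.**

*Upper bounds.* Let $t'=t$ for SAP and $t'=pt^2$ for Algorithm 1. By Lemma 7, the $j$-th largest eigenvalue of $U^T\bar\Pi^{-1}U$ is at most $4\psi_d(\ell)$ when $j>4d$, and at most $\psi_1(\ell)$ when $j\le4$. Lemmas 8 and 9 and (3) give
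$$\mathcal E_\ell\le\frac{16}\ell\sum_{d=1}^\ell\min\Big\{1,\frac{16\psi_d(\ell)}{t'}\Big\},$$
with an additional term $8/(pt)^2$ for Algorithm 1.

For $d\le\ell$, every index in the window is at most $2\ell$, so $a_i\lesssim i^{-\beta}$ there. Therefore
$$\psi_d(\ell)\lesssim\frac{\ell^\beta(1+pd)^{1-\beta}}{pd}\le\min\Big\{\Big(\frac\ell{pd}\Big)^\beta,\ \frac{\ell^\beta}{pd}\Big\}.$$
Summing each bound over $d$, the main term is at most a constant times
$$\min\Big\{\frac{(t')^{-1/\beta}}p,\ \frac{\ell^{\beta-1}\log(2\ell)}{pt'}\Big\}.$$
This is at most $\epsilon/2$ once $pt'\ge C\epsilon^{-1}\min\{(p\epsilon)^{1-\beta},\ell^{\beta-1}\log(2\ell)\}$. For SAP, $pt'$ is the number of passes. For Algorithm 1 it is the square of that number, and the additional term $8/(pt')$ is then also at most $\epsilon/2$.

*Lower bounds.* Take $d=\lceil1000\epsilon\ell\rceil\le\ell$ and $q=\max\{\lfloor pd\rfloor,\lceil C_1\log n\rceil\}$. Then $q\le d/100$, provided $C$ is large relative to $C_1$. Keeping only the first $q$ terms of the window gives
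$$\psi(q,d,\lceil\ell/2\rceil)\ge\frac{q\,a_{2q}}{pd\,a_{\lceil\ell/2\rceil}}\gtrsim\frac{(\ell/q)^{\beta-1}}{p\epsilon}.$$

Let $L_0=c_1(\ell/q)^{\beta-1}/(p\epsilon)$, with $c_1$ small. We have $pL_0\ge1$ because $\epsilon\le c$. Also $L_0\le n^{\beta+1}$, so $q\ge20+3\ln L_0$ when $C_1$ is large. By Theorem 2 and (3), there is a $K$ on which every method with gain at most $L_0$ has $\mathcal E_\ell\ge d/(800\ell)>\epsilon$.

Since $\ell/q\gtrsim\min\{1/(p\epsilon),\ell/\log n\}$, we get $pL_0=\tilde\Omega(\kappa)$. There is no logarithmic loss when $p\epsilon\ell\ge C\log n$. If the gain is at most $t+pt^2$, then success requires $pt+(pt)^2>pL_0$, and hence $pt\ge\frac12\sqrt{pL_0}$.

*The gain of ADASAP.* In (2), let $\mathsf w_j,\mathsf v_j,\mathsf z_j$ be the coefficients of $-D_0$ in $W_j,V_j,Z_j$, treating the directions as formal variables. We have $\mathsf w_1=1$ and $\mathsf v_1=\gamma$. All other updates are convex combinations, so every coefficient lies in $[0,\max\{1,\gamma\}]$.

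Moreover, $\mathsf w_{j+1}=\mathsf z_j$ and $\mathsf z_j\le\alpha\max\{1,\gamma\}+(1-\alpha)\mathsf w_j$ for $j\ge1$. By induction, $\mathsf w_j,\mathsf z_j\le1+j\alpha\gamma\le1+j/\nu$. The scheme is time invariant, so its gain is at most $t+t^2/\nu\le t+pt^2$. Averaging the iterates does not increase the gain. $\square$

**Proof of Theorem 4.**

(a) Let
$$h=\lceil10\epsilon\ell\rceil,\qquad q=\lceil\max\{100ph,\ b^{1/\beta}\}\rceil,\qquad N=\lfloor q/(30p)\rfloor.$$
Then $q\le b$, $q+h\le N\le n/30$, and $q,h\ge C\log n$. It suffices to show that success requires $L\gtrsim(\ell/q)^\beta$.

We use the fact that every spectrum is realized by a symmetric matrix with constant diagonal (Schur–Horn). If $q>\ell/4$, any such matrix with eigenvalues $i^{-\beta}$ works, because $L\ge1$. So assume $q\le\ell/4$.

Start from the sequence $i^{-\beta}$. Lower the entries with $q<i\le2q$ to $(2q)^{-\beta}$, and lower the $h$ target entries with $\ell-h\le i<\ell$ to $\omega=(\ell-1)^{-\beta}$. The sequence remains nonincreasing and $\Theta(i^{-\beta})$.

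Build $K_0$ as in Lemma 11, placing these two groups and the $N-q-h$ smallest entries on $J$. Outside $J$, realize the remaining entries with a constant diagonal, which is $O(1/n)$.

The squared norm of $j$ fixed coordinates of a random unit vector in $\mathbb R^N$ exceeds $2j/N$ with probability at most $e^{-j(1-\ln2)/2}$ (Dasgupta and Gupta, 2003). Apply this to both groups in each row of $O$. With probability at least $3/4$, every $i\in J$ satisfies
$$(K_0)_{ii}\lesssim\frac{q^{1-\beta}+h\ell^{-\beta}}N+n^{-\beta}\lesssim pq^{-\beta}+\frac1n\lesssim\frac1n.$$

Apply Lemma 11 to $K_0+\lambda I$ with $\sigma=(2q)^{-\beta}$. Each target has $\mathbb E[o_j^T\bar\Pi o_j]\lesssim(q/\ell)^\beta$. By Markov's inequality, some realization satisfies both the diagonal bound and this bound on average over the targets. For that realization, $x^T\bar\Pi x\lesssim(q/\ell)^\beta\|x\|^2$ on a subspace $S$ of the target eigenspace with $\dim S\ge h/2$.

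Now let $K=K_0+zz^T$ with $z_i^2=C_2/n-(K_0)_{ii}$, where $C_2$ is large. Then $K$ has a constant diagonal and trace $C_2$. By interlacing, $\lambda_i(K)=\Theta(i^{-\beta})$ and
$$\lambda_{\ell+1}(K)\le\ell^{-\beta}\le\lambda_\ell(K).$$

Every $x\in S\cap z^\perp$ satisfies $Kx=\omega x$. Since $\omega>\lambda_{\ell+1}(K)$, it lies in $\mathrm{range}(U)$. For such $x$,
$$x^T\Pi_Bx=(\omega+\lambda)\,x_B^TA_{BB}^{-1}x_B,$$
which can only decrease when $zz^T$ is added. Finally, $\dim(S\cap z^\perp)\ge h/2-1>4\epsilon\ell$. Lemma 10 and (3) give $\mathcal E_\ell>\epsilon$ whenever $L\le c(\ell/q)^\beta$.

(b) We use an inequality of the kind in Qu et al. (2016). Let $E_B=I_B^TI_B$. For all $x$ and $z$,
$$x^TG_Bx\ge2x^TE_Bz-z^TE_BAE_Bz.$$
For uniform blocks, $\mathbb E[E_BAE_B]\preceq p^2A+p\,\mathrm{diag}(A)$. Taking expectations and maximizing over $z$ gives $\bar G^{-1}\preceq A+\mathrm{diag}(A)/p$.

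The diagonal entries of $A$ equal $\lambda+O(1/n)$, so $\|U^T\bar\Pi^{-1}U\|\lesssim(1+\ell^\beta/n)/p$. Lemma 8 and (3) complete the proof. $\square$

### B.5 Divergence of ADASAP

**Proof of Theorem 6.** Let $\chi=(e_1-e_2)/\sqrt2$, so that $K\chi=0$ and $A\chi=\lambda\chi$. Let $X_t\in\{W_t,Z_t\}$ be the point at which $D_t$ is evaluated, and put $\xi_t=\chi^T(X_t-w_\star)$. Since $y_1\ne y_2$, we have $\xi_0\ne0$. Write $\mathbb E_t$ for expectation given the past.

*Step 1: the drift along $\chi$.* The reflection $S=I-2\chi\chi^T$ swaps the first two coordinates. It preserves $K$ and the laws of the block and the sketch. So $H_t$ and $SH_tS$ have the same law, and $\chi$ is an eigenvector of $\mathbb EH_t$. Thus
$$\mathbb E_t[\chi^TD_t]=\delta\xi_t,\qquad \delta=\lambda\,\mathbb E[\chi^TH_t\chi]\le\lambda\,\mathbb E[\chi^TG_B\chi].$$
If $B$ contains both copies, then $\chi^TG_B\chi=1/\lambda$. If it contains exactly one, then $\chi^TG_B\chi\le1$ by isolation. If it contains neither, the quantity is zero. Hence
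$$0\le\delta\le p^2+2p\lambda\le1.02p^2.$$

*Step 2: the variance along $\chi$.* Suppose that $B$ contains both copies. Since $0\preceq\hat K_{BB}\preceq K_{BB}$, we have $\hat K_{BB}\chi_B=0$, and so $\chi^TD_t=(\eta\lambda/\rho)\xi_t$.

Put $E=K_{BB}-\hat K_{BB}$. Theorem A.1 of Tropp et al. (2017) states that, for $j<r-1$,
$$\mathbb E\,\mathrm{tr}E\le\Big(1+\frac j{r-j-1}\Big)\sum_{i>j}\lambda_i(K_{BB}).$$
With $j=\lfloor(r-1)/2\rfloor$, interlacing gives $\mathbb E\|E\|\le0.02\lambda$ for every block. We also have $\rho\le1.01\lambda$ and $A_{BB}\preceq(1+\|E\|/\lambda)P$. So $\eta\lambda/\rho\ge0.99-\|E\|/\lambda$, which has conditional mean at least $0.97$.

The block contains both copies with probability $p_2\ge\frac23p^2$. It contains neither with probability $p_0\ge0.98$, and then $\chi^TD_t=0$. Comparing these two events gives
$$\mathrm{Var}_t(\chi^TD_t)\ge p_0p_2(0.97)^2\xi_t^2\ge0.6p^2\xi_t^2.$$

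*Step 3: a renewal inequality.* Use the coefficients $\mathsf w_j,\mathsf v_j,\mathsf z_j$ from Appendix B.4. Let $c_j$ be $\mathsf w_j$ or $\mathsf z_j$, according to the choice of $X_t$. Then $\xi_t=\xi_0-\sum_{i<t}c_{t-i}\chi^TD_i$.

Write $\chi^TD_i=\delta\xi_i+\varepsilon_i$, where the $\varepsilon_i$ are martingale differences. Solving the linear recursion gives
$$\xi_t=\mathbb E\xi_t-\sum_{i<t}g_{t-i}\varepsilon_i,\qquad g_j=c_j-\delta\sum_{i=1}^{j-1}c_{j-i}g_i.$$
By orthogonality and Step 2,
$$\mathbb E\xi_t^2\ge0.6p^2\sum_{j=1}^tg_j^2\,\mathbb E\xi_{t-j}^2.\tag{5}$$

*Step 4: the weights in (5) sum to more than one.* We may assume that $\sum_jg_j^2<\infty$. Let $s=5p^2$ and $\zeta=1/(1+s)$. Write $\hat c=\sum_{j\ge1}c_j\zeta^j$, and similarly for the other sequences. The recursion for $g$ gives $\hat g=\hat c/(1+\delta\hat c)$. By Cauchy–Schwarz,
$$\sum_jg_j^2\ge(\zeta^{-2}-1)\,\hat g^2\ge\frac{2s}{(\delta+1/\hat c)^2}.$$

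In every variant of (2), the generating functions satisfy
$$\hat{\mathsf w}\ge\zeta\hat{\mathsf z},\qquad(s+\tau)\hat{\mathsf v}=\gamma+\tau\hat{\mathsf z},\qquad(s+\alpha)\hat{\mathsf z}\ge\alpha\hat{\mathsf v}.$$
Eliminating $\hat{\mathsf v}$ gives $s(s+\tau+\alpha)\hat{\mathsf z}\ge\alpha\gamma$.

For the default parameters, $\alpha\le\tau=\sqrt{\lambda p}\le p/10$ and $\alpha\gamma=p/(1+\tau)$. Since $\hat c\ge\zeta\hat{\mathsf z}$ and $p\le1/100$,
$$\frac1{\hat c}\le\frac{(1+\tau)(1+s)\,s(s+2\tau)}p\le1.26p^2.$$
It follows that
$$0.6p^2\sum_jg_j^2\ge\frac6{2.28^2}>1.$$

Choose $j_0$ and $\varrho>1$ with $0.6p^2\sum_{j\le j_0}g_j^2\varrho^{-j}\ge1$. Every $\mathbb E\xi_t^2$ is positive, by (5) and $g_1=c_1>0$. Induction in (5) then gives $\mathbb E\xi_t^2\ge c'\varrho^t$, where $c'=\min_{t\le j_0}\varrho^{-t}\mathbb E\xi_t^2>0$.

*Step 5: the growth reaches the posterior mean.* The direction $\chi$ is invisible in $\mathcal H$, so we must show that it affects the other directions. The vectors $K^{1/2}D_t$ and $K^{1/2}SH_tSA(X_t-w_\star)$ have the same conditional law. Since $K^{1/2}S=K^{1/2}$, their difference is $2\lambda\xi_tK^{1/2}H_t\chi$. Therefore
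$$\mathbb E_t\big\|K^{1/2}(D_t-\mathbb E_tD_t)\big\|^2\ge\lambda^2\xi_t^2\,\mathbb E\|K^{1/2}H_t\chi\|^2.$$

The last expectation is a positive constant. Indeed, if $1\in B$ and $2\notin B$, then $H_t\chi$ is a positive multiple of $z=P^{-1}e_1$, padded with zeros. If $K_{BB}z=0$, then $\hat K_{BB}z=0$ and $e_1=\rho z$. This forces $K_{11}=0$, which contradicts isolation.

Since $W_{t+1}=Z_t-D_t$, we conclude that $\mathbb E\|K^{1/2}(W_{t+1}-w_\star)\|^2\ge c''\varrho^t$ for some $c''>0$. The left side is the expected squared error in $\mathcal H$. In a tail average that ends at $W_{t+1}$, the direction $D_t$ has weight at least $1/(t+2)$, so the same argument loses only a factor $(t+2)^2$. $\square$
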